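# Simultaneously Optimal Regret in U-Calibration with Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A U-calibrated forecaster publishes one sequence of predictions over $K$ labels and has low regret under every bounded proper loss. Recent forecasters guarantee regret $O(\sqrt{KT})$ for bounded losses together with $O(\beta\log T)$ for bounded $\beta$-smooth losses. We determine the optimal leading constant in the first bound and show that the second has the wrong order in $\beta$.

We give one forecaster with regret $(1+o(1))\sqrt{KT}$ for all bounded proper losses and $(1+o(1))\min\{\beta/2,\sqrt\beta\}\log T$ for the $\beta$-smooth ones. The first bound is minimax optimal, constant included, as $K$ and $T/K$ grow. Neither constant in the second can be lowered. For $\beta\ge1$ and $K\le T$, the minimax regret of the smooth class is $\Theta\big(\sqrt\beta\log(1+\sqrt{KT/\beta})\big)$. When the horizon is unknown, the optimal constant for bounded losses rises to $\gamma\approx1.307$, and any $O(\sqrt T)$ guarantee rules out the optimal constant for squared loss.

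## 1 Introduction

A public forecast is read by many decision makers, and the forecaster usually knows none of their utilities. An agent who best-responds to the forecast is in effect scoring it by a proper loss. U-calibration (Kleinberg et al., 2023) asks for predictions under which every such agent does nearly as well as with the best constant forecast.

Formally, in each round $t=1,\dots,T$ the forecaster announces a random $P_t\in\Delta_K$ and then sees a label $y_t\in[K]$. Its regret under a proper loss $\ell$ with values in $[-1,1]$ is
$$
\mathrm{Reg}_\ell=\mathbb E\sum_{t=1}^T\ell(P_t,y_t)-\min_{p\in\Delta_K}\sum_{t=1}^T\ell(p,y_t).
$$

The optimal order over all such losses is $\sqrt{KT}$ (Luo et al., 2024). Frongillo et al. (2026a) showed that a single forecaster can also exploit smoothness. Their main theorem gives $\tilde O(K^{5/4}\sqrt T)$ for all bounded proper losses and $O(\beta\log T+\beta\sqrt K\log K)$ for the $\beta$-smooth ones. Dewasurendra (2026) improved these bounds to $4\sqrt{KT}$ (the proof gives $2\sqrt{KT}+2K$) and $\frac52\beta(1+\log T)$.

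These rates match known lower bounds up to constant factors when $\beta$ is of order one. They leave open the dependence on $\beta$, the transition from $\log T$ to $\sqrt{KT}$, and whether serving both classes costs anything in the leading terms. We therefore ask: *what is the minimax regret of each class, and can one forecaster attain both?*

### 1.1 Our Contributions

Let $\mathcal L$ be the class of bounded proper losses and $\mathcal S_\beta$ its $\beta$-smooth subclass. Throughout, $K\ge2$, and $C$ denotes an absolute constant that may change between occurrences. Put
$$
q_K=1-1/K,\qquad \kappa=\min\{\beta q_K/2,\ \sqrt{\beta q_K}\}.
$$

**Theorem 1.** *For any $\varepsilon\in(0,1]$, Algorithm 1 with tuning A satisfies all of the following simultaneously.*

*(a) $\mathrm{Reg}_\ell\le(1+\varepsilon)\sqrt{KT}+K\big(3+\log(1+T/K)\big)$ for every $\ell\in\mathcal L$.*

*(b) $\mathrm{Reg}_\ell\le\kappa\,(\log T+C/\varepsilon)$ for every $\beta>0$ and $\ell\in\mathcal S_\beta$.*

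*(c) $\mathrm{Reg}_\ell\le(C/\varepsilon)\sqrt\beta\,\log\big(1+\sqrt{KT/\beta}\big)$ for every $\beta\ge1$ and $\ell\in\mathcal S_\beta$.*

With $\varepsilon=(\log T)^{-1/2}$ and $T/K\to\infty$, the first two bounds are $(1+o(1))\sqrt{KT}$ and $(1+o(1))\kappa\log T$. With $\varepsilon$ constant, the third has the optimal order in all three parameters. To state the lower bounds, let $\mathcal V_T(\mathcal C)$ be the infimum over forecasters of the worst-case regret over losses in $\mathcal C$ and label sequences.

**Theorem 2.**

*(a) $\mathcal V_T(\mathcal L)\ge(1-o(1))\sqrt{KT}$ as $\min\{K,T/K\}\to\infty$.*

*(b) For every $K$ and $\beta\le2$, $\liminf_T\mathcal V_T(\mathcal S_\beta)/\log T\ge\kappa$. As $\beta\to\infty$ with $K\ge\sqrt\beta$, this limit inferior is at least $(1-o(1))\sqrt\beta$.*

*(c) For $\beta\ge1$ and $K\le T$, $\mathcal V_T(\mathcal S_\beta)\ge C^{-1}\sqrt\beta\,\log\big(1+\sqrt{KT/\beta}\big)$.*

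Tuning A uses the horizon, and this is necessary. Let $\gamma\approx1.3069$ be the positive solution of $\gamma\int_0^\gamma e^{v^2/2}dv=e^{\gamma^2/2}$.

**Theorem 3.**

*(a) Algorithm 1 with the horizon-free tuning B has $\mathrm{Reg}_\ell\le\gamma\sqrt{KT}+CK\log(1+T/K)$ for all $T$ and $\ell\in\mathcal L$. It also satisfies Theorem 1(c) with $\varepsilon=1$.*

*(b) For every $c<\gamma$ and all sufficiently large $K$, every horizon-free forecaster has worst-case regret above $c\sqrt{KT}$ on $\mathcal L$ for infinitely many $T$.*

*(c) Fix $K$. If a horizon-free forecaster has worst-case regret $O(\sqrt T)$ on $\mathcal L$, then its worst-case regret under $\frac12\|p-e_y\|_2^2$ is at least $(\frac{q_K}2+\delta)\log T$ for some $\delta>0$ and all large $T$.*

The proofs rest on two ideas.

- **Upper bounds.** We add independent, centered, bounded noise to each label count. The analysis then reduces to one coordinate and a single kink $|v-\theta|$, where the noise can be optimized exactly. With a known horizon, the noise can be phased in at a cost of only $O(\kappa/\varepsilon)$ to smooth losses.

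- **Lower bound.** Labels drawn i.i.d. from a fixed $p$ force regret at most $\mathbb E\|\sum_t(e_{y_t}-p)\|_1$, which gives only the constant $\sqrt{2/\pi}$. We instead hide a Brownian motion in the loss and let it decide when a group of labels stops appearing. A Gaussian integration by parts shows that no forecast can profit appreciably from the hidden motion.

### 1.2 Related Work

**Simultaneous guarantees.** The closest work is Dewasurendra (2026), which samples predictions from a Dirichlet distribution. We borrow two observations from it: centered noise lets Jensen's inequality remove the final potential term, and a smooth proper loss is stationary at the correct vertex. Frongillo et al. (2026b) show that a variant of that forecaster is within a factor $O(K\log T)$ of minimax for every proper loss, and obtain optimal orders for several families. Their results include unbounded losses, which we do not treat. They do not identify leading constants or the minimax rate of $\mathcal S_\beta$.

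**Perturbed leaders and anytime regret.** Perturbing counts goes back to Hannan (1957) and Kalai and Vempala (2005). Degenne et al. (2019) scale such perturbations by the square roots of the counts. Our smoothed-potential decomposition follows Abernethy et al. (2014). The constant $\gamma$ comes from a martingale inequality of Davis (1976). Harvey et al. (2020) showed that it governs anytime regret with two experts, and the density in tuning B is a rescaled derivative of their continuous-time strategy.

## 2 Setting and Preliminaries

The label sequence is fixed in advance. As in the works above, the supremum over losses is outside the expectation. Let $n_t=\sum_{s\le t}e_{y_s}$ and $\bar p_t=n_t/t$. We write $|x|$ for the $\ell_1$ norm and $\|x\|$ for the Euclidean norm.

**Proper losses.** Write $\ell(p)=(\ell(p,i))_{i\le K}$. The class $\mathcal L$ consists of the measurable losses with values in $[-1,1]$ such that $\langle\ell(p),p\rangle\le\langle\ell(p'),p\rangle$ for all $p,p'$. For $x\in\mathbb R_+^K$ define
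$$
L(x)=\min_{p\in\Delta_K}\langle\ell(p),x\rangle .
$$
This function is concave, positively homogeneous, and 1-Lipschitz in $\ell_1$. For $x\ne0$, the vector $\ell(x/|x|)$ is a supergradient at $x$. The comparator's total loss is $L(n_T)$.

**Smooth proper losses.** Following Frongillo et al. (2026a), $\ell\in\mathcal L$ belongs to $\mathcal S_\beta$ if each $\ell(\cdot,i)$ is differentiable on $\Delta_K$ and
$$
\ell(p',i)\le\ell(p,i)+\langle\nabla\ell(p,i),p'-p\rangle+\tfrac\beta2\|p'-p\|^2\qquad\text{for all }p,p'.
$$

## 3 Warm-up with a single count

With all other coordinates fixed, $-L$ is a convex 1-Lipschitz function $\phi$ of one coordinate. Suppose this count moves from $n$ to $n+1$ while its noise grows from $wZ$ to $w^+Z$. The cost of the step will turn out to be
$$
\Gamma=\mathbb E\big[\phi(n+1+w^+Z)-\phi(n+wZ)-\phi'(n+wZ)\big].
$$
We use two laws for $Z$ on $[-1,1]$: the uniform law, and the law with density
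$$
f_\gamma(z)=\tfrac{\gamma^2}{2}e^{\gamma^2(z^2-1)/2}.
$$
The equation defining $\gamma$ says exactly that $f_\gamma$ integrates to one.

**Lemma 4.** *Let $\phi$ be convex and 1-Lipschitz.*

*(i) If $Z$ is uniform and $w^+=w>0$, then $\Gamma\le1/(2w)$.*

*(ii) If $Z\sim f_\gamma$, $n\ge1$, $w=\gamma\sqrt n$ and $w^+=\gamma\sqrt{n+1}$, then $\Gamma\le\frac{\gamma}{2\sqrt n}+\frac Cn$.*

*Proof.* On a compact interval, $\phi(v)$ is an affine function plus $\int|v-\theta|\,\nu(d\theta)$, where $\nu=\phi''/2$ is a nonnegative measure of mass at most one. The quantity $\Gamma$ is linear in $\phi$ and vanishes on affine functions. So we may take $\phi(v)=|v-\theta|$.

Let $f$ be the density of $Z$ and $\Psi(x,w)=\mathbb E|x+wZ|$. Then $\partial_x^2\Psi=\frac2wf(x/w)$ and $\partial_w\Psi=h(x/w)$, where $h(z)=2\int_{|z|}^\infty vf(v)\,dv$. With $x=n-\theta$,
$$
\Gamma=\int_0^1(1-v)\frac2wf\Big(\frac{x+v}w\Big)dv+\int_w^{w^+}h\Big(\frac{x+1}v\Big)dv .
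$$
Since $f\le1/2$ for the uniform law, (i) follows.

For (ii), $h(z)=(1-e^{\gamma^2(z^2-1)/2})_+$, so $f\le\frac{\gamma^2}2(1-h)$ everywhere. Also $w^+-w\le\gamma^2/(2w)$. The function $h$ is Lipschitz and compactly supported. Hence its values at all arguments in the two integrals are within $C/w$ of $h_0=h(x/w)$. Therefore
$$
\Gamma\le\frac{\gamma^2}{2w}(1-h_0)+\frac{\gamma^2}{2w}h_0+\frac C{w^2}\le\frac\gamma{2\sqrt n}+\frac Cn.\qquad\blacksquare
$$

## 4 Multiclass setting

> **Algorithm 1 (Follow the leader on perturbed counts).**
> Let $P_1$ be uniform. After each round $t\ge1$, draw fresh i.i.d. $Z_1,\dots,Z_K$, set $X_{t,i}=n_{t,i}+w_{t,i}Z_i$, and predict $P_{t+1}=X_t/|X_t|$.
>
> **Tuning A.** $Z_i$ is uniform on $[-1,1]$ and $w_{t,i}=\min\{n_{t,i}/2,\ \omega_t\}$, where $\omega_t=\sqrt{T/K}\,\min\{1,(t/(\varepsilon T))^{2/3}\}$.
>
> **Tuning B.** $Z_i\sim f_\gamma$ and $w_{t,i}=\min\{n_{t,i}/2,\ \gamma\sqrt{n_{t,i}}\}$.

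The widths are nondecreasing in $t$, and $X_t\ge n_t/2$ coordinatewise, so predictions lie in the simplex. Expected regret depends only on the marginal law of each prediction. In the analysis we may therefore use the same vector $Z$ in all rounds.

Put $X_0=0$ and $w_{0,i}=0$, and define the *shift* and *widening* terms
$$
S_t=\mathbb E\big[\ell(P_t,y_t)+L(X_{t-1})-L(X_{t-1}+e_{y_t})\big],\qquad
W_t=\mathbb E\big[L(X_{t-1}+e_{y_t})-L(X_t)\big].
$$
Concavity gives $\mathbb EL(X_T)\le L(n_T)$, so by telescoping,
$$
\mathrm{Reg}_\ell\le\sum_{t=1}^T(S_t+W_t).\tag{1}
$$

**Analysis for logarithmic regret.** Let $\chi(d)=\min\{\beta d^2/2,\sqrt\beta\,d\}$, so that $\kappa=\chi(\sqrt{q_K})$. On $[0,\sqrt2]$, the function $\chi$ is nondecreasing, at most $C\kappa$, and $C\kappa$-Lipschitz. The next lemma adds a Landau–Kolmogorov type estimate to the vertex argument of Dewasurendra (2026).

**Lemma 5.** *Let $\ell\in\mathcal S_\beta$, $x\in\mathbb R^K_+\setminus\{0\}$ and $p=x/|x|$. Then $\partial_iL(x)=\ell(p,i)$ and*
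$$
0\le-\partial_i^2L(x)\le\frac{2\chi(\|e_i-p\|)}{|x|}.
$$
*Moreover, $\ell(p,i)-\ell(e_i,i)\le C\kappa$.*

*Proof.* The formula for $\partial_iL$ holds because the supergradient is continuous. The case $p=e_i$ is immediate. Otherwise, put $d=\|e_i-p\|$, $p_r=p+r(e_i-p)/d$, and $g(r)=\ell(p_r,i)$ for $r\in[0,d]$. Properness at $e_i$ and at $p_r$ gives
$$
0\le g(r)-g(d)\le\langle e_i-p_r,\ \ell(p_r)-\ell(e_i)\rangle=o(d-r).
$$
Hence $g'(d)=0$. Since $g(r)-\beta r^2/2$ is concave, $G=-g'(0)$ satisfies $G\le\beta d$.

If $G>0$, the point $r=G/\beta$ therefore lies in $[0,d]$, and
$$
-2\le g(G/\beta)-g(0)\le-G^2/(2\beta).
$$
Thus $G\le\min\{\beta d,2\sqrt\beta\}$. The chain rule gives $-\partial_i^2L(x)=Gd/|x|$, which is nonnegative by concavity. Integrating the bound on $G$ along the segment from $p$ to $e_i$ proves the last claim. ∎

Let $Q_t=\sum_iw_{t,i}^2$ and $d_t=\|e_{y_t}-\bar p_{t-1}\|$.

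**Proposition 6.** *For $\ell\in\mathcal S_\beta$ and either tuning, $S_1+W_1\le C\kappa$. For $t\ge2$,*
$$
S_t+W_t\le\frac{\chi(d_t)}t+C\kappa\Big(\frac{1+Q_t}{t^2}+\frac{Q_t-Q_{t-1}}t\Big).
$$

*Proof.* By homogeneity, $S_1+W_1=\ell(P_1,y_1)-\ell(e_{y_1},y_1)\le C\kappa$.

Let $t\ge2$. Adding mass to coordinate $y_t$ increases $|x|$ and moves $x/|x|$ toward $e_{y_t}$. Taylor's formula and Lemma 5 thus give
$$
S_t\le\mathbb E\,\frac{\chi(\|e_{y_t}-P_t\|)}{|X_{t-1}|}.
$$
Write $\xi=X_{t-1}-n_{t-1}$. Both $\mathbb E\|\xi\|^2$ and $\mathbb E(\sum_i\xi_i)^2$ are at most $Q_{t-1}$. In addition,
$$
|X_{t-1}|=t-1+\sum_i\xi_i\ge\frac{t-1}2,\qquad
P_t-\bar p_{t-1}=\frac{\xi-\bar p_{t-1}\sum_i\xi_i}{|X_{t-1}|}.
$$
The bounds on $\chi$ now yield $S_t\le\chi(d_t)/t+C\kappa(1+\sqrt{Q_{t-1}})/t^2$, and $\sqrt{Q_{t-1}}\le1+Q_t$.

For $W_t$, widen the coordinates one at a time. Every intermediate point has $\ell_1$ norm at least $t/2$, so $\partial_iL$ is $(C\kappa/t)$-Lipschitz in coordinate $i$. When that coordinate has width $w$, the identity $\mathbb EZ_i=0$ gives
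$$
-\frac d{dw}\mathbb EL=\mathbb E\Big[Z_i\Big(\partial_iL\big|_{x_i=n_{t,i}}-\partial_iL\big|_{x_i=n_{t,i}+wZ_i}\Big)\Big]\le\frac{C\kappa w}t .
$$
Integrating in $w$ and summing over $i$ gives $W_t\le C\kappa(Q_t-Q_{t-1})/t$. ∎

*Proof of Theorem 1(b).* In tuning A, $Q_t\le T\min\{1,(t/(\varepsilon T))^{4/3}\}$. Comparison with an integral gives $\sum_tQ_t/t^2\le4/\varepsilon$. Summation by parts gives $\sum_t(Q_t-Q_{t-1})/t\le1+4/\varepsilon$. The error terms in Proposition 6 therefore total at most $C\kappa/\varepsilon$.

The function $v\mapsto\chi(\sqrt v)$ is concave, nondecreasing, and zero at $0$. Its tangent line at $q_K$ gives $\chi(d)\le\kappa+B(d^2-q_K)$ with $0\le B\le\kappa/q_K\le2\kappa$. Expanding $\bar p_t=\bar p_{t-1}+(e_{y_t}-\bar p_{t-1})/t$ shows that
$$
\frac{d_t^2}t=\frac{1-\|\bar p_{t-1}\|^2}t+\|\bar p_{t-1}\|^2-\|\bar p_t\|^2+\frac{d_t^2}{t^2}.
$$
Since $1-\|p\|^2\le q_K$ on the simplex, $\sum_{t=2}^T(d_t^2-q_K)/t\le C$. Hence $\sum_{t=2}^T\chi(d_t)/t\le\kappa\log T+C\kappa$, and (1) completes the proof. ∎

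**Analysis for square-root regret.** In the notation of Section 3, $-\ell(P_t,y_t)$ is a subgradient of $\phi$ at $X_{t-1,y_t}$. If $w_{t-1,y_t}>0$, it equals $\phi'(X_{t-1,y_t})$ almost surely. Lemma 4 then applies conditionally on the other coordinates. In every round we also have $S_t\le2$.

*Proof of Theorem 1(a).* The Lipschitz property and $\mathbb E|Z_i|=1/2$ give $W_t\le\frac12\sum_i(w_{t,i}-w_{t-1,i})$. If $y_t$ has appeared before, Lemma 4(i) gives $S_t\le1/n_{t-1,y_t}+1/(2\omega_{t-1})$. So for every $t_0\le T$,
$$
\sum_{t\le t_0}(S_t+W_t)\le\frac{K\omega_{t_0}}2+\sum_{t=1}^{t_0}\frac1{2\omega_t}+\sum_{i:\,n_{t_0,i}\ge1}(3+\log n_{t_0,i}).\tag{2}
$$
Take $t_0=T$. The first term is $\frac12\sqrt{KT}$. The second is at most
$$
\tfrac12\sqrt{K/T}\int_0^T\max\{1,(\varepsilon T/t)^{2/3}\}\,dt=(\tfrac12+\varepsilon)\sqrt{KT}.
$$
The third is at most $K(3+\log(1+T/K))$ by concavity. ∎

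*Proof of Theorem 1(c).* We have $3+\log n\le3\sqrt n$ for $n\ge1$, and $\omega_t\ge\sqrt{T/K}\,(t/T)^{2/3}$. The right side of (2) is therefore at most $(C/\varepsilon)\sqrt{KT}\,(t_0/T)^{1/3}$. Choose
$$
t_0=\big\lfloor T\min\{1,(\beta/(KT))^{3/2}\}\big\rfloor .
$$
The first $t_0$ rounds then contribute at most $(C/\varepsilon)\min\{\sqrt\beta,\sqrt{KT}\}$. This settles the case $\beta\ge KT$.

If $\beta<KT$, apply Proposition 6 to the remaining rounds, with the error terms summed as in part (b). They contribute at most
$$
C\kappa\Big(\frac1\varepsilon+\log\frac T{t_0+1}\Big)\le C\sqrt\beta\Big(\frac1\varepsilon+\log\frac{KT}\beta\Big).\qquad\blacksquare
$$

*Proof of Theorem 3(a).* In tuning B, only the width of coordinate $y_t$ changes in round $t$. If $n=n_{t-1,y_t}\ge7$, it moves from $\gamma\sqrt n$ to $\gamma\sqrt{n+1}$, and Lemma 4(ii) bounds $S_t+W_t$. Otherwise $S_t+W_t\le3$. Summing within each label gives
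$$
\sum_{t\le t_0}(S_t+W_t)\le\sum_i\big(\gamma\sqrt{n_{t_0,i}}+C\log(1+n_{t_0,i})\big).
$$
Taking $t_0=T$ proves the first claim. The right side is also at most $C\sqrt{Kt_0}\le C\sqrt{KT}\,(t_0/T)^{1/3}$.

Finally, $Q_t\le\gamma^2t$ and $Q_t-Q_{t-1}\le C$, so Proposition 6 gives $S_t+W_t\le C\kappa/t$. The same choice of $t_0$ as above proves the second claim. ∎

## 5 Analysis of the lower bound for bounded losses

We construct a joint distribution over losses and label sequences under which every forecaster has large average regret.

**A gadget.** Fix an even integer $m$, a standard Brownian motion $B$, and a stopping time $\tau$ of $B$ with values in $\{1,\dots,M\}$. These stay fixed while an integer $N$ tends to infinity, and asymptotic notation in this section may depend on them. Put $\alpha=N^{3/4}$ and $r=N^{-1/16}$.

The gadget has $m$ *ordinary* labels and $M$ *clock* labels. Let $u$ be uniform on the ordinary labels. The action set is
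$$
\mathcal A=\Big\{a\in\{\pm1\}^m:\sum_ia_i=0\Big\}.
$$
Fix $\sigma\in\mathcal A$. Let $\mathsf a(x)\in\mathcal A$ put $+1$ on the $m/2$ largest coordinates of $x$, with ties broken by index.

Generate $M$ *epochs*, independently of one another and of $B$. For epoch $k$, draw $\rho_k\sim\mathrm{Dir}(\alpha u)$. Each round independently shows clock label $k$ with probability $r/(1+r)$, and otherwise an ordinary label drawn from $\rho_k$. The epoch ends at its $N$th ordinary label. Let $\hat\rho_k$ be the empirical distribution of these $N$ labels, and set
$$
g_k=B_k-B_{k-1},\qquad
\tilde\theta_k=\hat\rho_k-\frac{g_k\sigma}{\sqrt{mN}},\qquad
\theta_k=\begin{cases}\tilde\theta_k&\text{if }|\tilde\theta_k-u|\le r,\\ u&\text{otherwise.}\end{cases}
$$
Since $\mathbb E|\tilde\theta_k-u|^2=O(1/\alpha)$,
$$
\mathbb E\big[(1+|\tilde\theta_k-u|)\mathbf 1\{\theta_k\ne\tilde\theta_k\}\big]=O\Big(\frac1{\alpha r^2}\Big)=O(N^{-5/8}).\tag{3}
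$$

Action $a$ earns reward $a_i$ on ordinary label $i$ and $-\langle a,\theta_k\rangle/r$ on clock label $k$. All rewards lie in $[-1,1]$ because $\langle a,u\rangle=0$. A best response to a forecast $P$ is
$$
\mathsf a\Big(P^{\rm ord}-\frac1r\sum_{k=1}^MP^{\rm clock}_k\theta_k\Big).\tag{4}
$$
The negative reward of this best response is a loss in $\mathcal L$. The loss is defined using all $M$ epochs, but only epochs $1,\dots,\tau$ are shown to the forecaster.

**The comparator's reward.** Let $C_k$ be the number of clock rounds in epoch $k$. It has mean $Nr$ and variance $Nr(1+r)=o(N)$. In this epoch a fixed action $a$ earns
$$
\sqrt{N/m}\;g_k\langle a,\sigma\rangle+N\langle a,\tilde\theta_k-\theta_k\rangle-(C_k-Nr)\frac{\langle a,\theta_k\rangle}r .
$$
Take the better of $a=\pm\sigma$ and use (3). The best total reward over the shown epochs is at least
$$
\sqrt{mN}\,|B_\tau|-\mathcal E,\qquad\text{where }\mathcal E\ge0\text{ and }\mathbb E\mathcal E=o(\sqrt N).\tag{5}
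$$

**The forecaster's reward.** Through (4), the forecaster can make the action depend on $\theta_k$, which carries information about future labels. The next two lemmas show that this is of little use. It matters that the clock probabilities in (4) are nonnegative.

**Lemma 7.** *Let $g\sim N(0,1)$ and $G\sim N(0,I_m)$ be independent. For every $z\in\mathbb R^m$ and $c>0$,*
$$
\mathbb E\big\langle\mathsf a(z+g\sigma+cG),\ g\sigma-G/c\big\rangle\le\sqrt2\,m^{3/4}\sqrt{1+c^{-2}} .
$$

*Proof.* Let $H(x)=\mathbb E\,\mathrm{sign}(x+cG_1)$. Define $\vartheta(g)$ as the unique solution of $\sum_iH(z_i+g\sigma_i-\vartheta)=0$. Put
$$
b_i=\mathrm{sign}\big(z_i+g\sigma_i+cG_i-\vartheta(g)\big),\qquad h_i=H'\big(z_i+g\sigma_i-\vartheta(g)\big)>0 .
$$
Implicit differentiation gives $\vartheta'=\sum_i\sigma_ih_i/\sum_ih_i$. Gaussian integration by parts gives $\mathbb E[b_iG_i/c]=\mathbb Eh_i$ and $\mathbb E[b_ig\sigma_i]=\mathbb E[h_i(1-\sigma_i\vartheta')]$. Therefore
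$$
\mathbb E\langle b,\ g\sigma-G/c\rangle=-\mathbb E\,\frac{(\sum_i\sigma_ih_i)^2}{\sum_ih_i}\le0 .
$$

The vectors $b$ and $a=\mathsf a(z+g\sigma+cG)$ threshold the same ordering of coordinates. They differ in exactly $|\sum_ib_i|/2$ places, so $\|a-b\|^2=2|\sum_ib_i|$. Given $g$, the $b_i$ are independent and their sum has mean zero. Hence $\mathbb E\|a-b\|^2\le2\sqrt m$. Since $\mathbb E\|g\sigma-G/c\|^2=m(1+c^{-2})$, Cauchy–Schwarz finishes the proof. ∎

**Lemma 8.** *Consider one epoch and drop the index $k$. Suppose that in each round a player either abstains, earning zero, or plays $\mathsf a(z-\lambda\theta)$ with $z\in\mathbb R^m$ and $\lambda\ge0$. These choices may depend on earlier labels of the epoch and on randomness independent of the epoch and $g$. For all large $N$, uniformly over players, the expected total reward is at most $3m^{1/4}\sqrt N$.*

*Proof.* **Step 1: one round.** Suppose $s<N$ ordinary labels have appeared, with count vector $n$. Let $\rho'$ be the empirical distribution of the remaining $N-s$. By exchangeability, given the past, $\hat\rho$ and $g$, the next ordinary label has law $\rho'$. The conditional expected reward of action $a$ is thus $\langle a,\rho'-\theta\rangle/(1+r)$.

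The number of rounds spent at stage $s$ has mean $1+r$ and is independent of the ordinary labels and $g$. By (3), replacing $\theta$ by $\tilde\theta$ in both the action and this expression changes the expected total by $O(N^{3/8})$.

Define
$$
v=\frac sN,\quad \mu=\frac{n+\alpha u}{s+\alpha},\quad \zeta=\sqrt{mN}(\mu-\rho'),\quad U=g\sigma+(1-v)\zeta,\quad D=g\sigma-v\zeta .
$$
Here $\mu=\mathbb E[\rho'\mid n]$. Because $\hat\rho=n/N+(1-v)\rho'$, the vector $-\sqrt{mN}\,\tilde\theta$ equals $U$ plus a function of $n$, and
$$
\rho'-\tilde\theta=\frac D{\sqrt{mN}}+\frac\alpha N(u-\mu).
$$
The last term has expected norm $O(\sqrt\alpha/N)=O(N^{-5/8})$. The expected total reward is therefore at most
$$
\frac1{\sqrt{mN}}\sum_{s=0}^{N-1}\mathbb E\,b_N(s,n)+O(N^{3/8}),\qquad
b_N(s,n)=\sup_{z,\ \lambda\ge0}\mathbb E\big[\langle\mathsf a(z+\lambda U),D\rangle\mid n\big].\tag{6}
$$
The choice $\lambda=0$ has value zero, so $b_N\ge0$ and abstention is covered.

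**Step 2: a uniform bound.** Given $n$, we have $\rho\sim\mathrm{Dir}((s+\alpha)\mu)$, and $\rho'$ is the empirical distribution of $N-s$ draws from $\rho$. Hence
$$
\mathbb E[\|\zeta\|^2\mid n]\le mN\Big(\frac1{s+\alpha}+\frac1{N-s}\Big).
$$
It follows that $\mathbb E[\|D\|^2\mid n]\le m\big(1+v+\frac{v^2}{1-v}\big)=\frac m{1-v}$. So $b_N\le m/\sqrt{1-v}$.

**Step 3: the limit.** Take any sequence of states with $s/N\to v\in(0,1)$ and $\mu\to u$. The Dirichlet and multinomial central limit theorems give $\zeta\Rightarrow\Pi G/\sqrt{v(1-v)}$, where $\Pi$ projects onto $\mathbf 1^\perp$. With $c=\sqrt{(1-v)/v}$,
$$
(U,D)\Rightarrow(U_\infty,D_\infty)=(g\sigma+c\,\Pi G,\ g\sigma-\Pi G/c).
$$
By Skorokhod's theorem, we may assume that this convergence is almost sure. By scale invariance of $\mathsf a$, any $\lambda>0$ may be replaced by $1$.

The actions $\mathsf a(z+U)$ and $\mathsf a(z+U_\infty)$ can differ only if two coordinates of $z+U_\infty$ are within $2\|U-U_\infty\|_\infty$ of each other. Each difference of two coordinates of $U_\infty$ has a bounded density, so this probability tends to zero uniformly in $z$. As $D$ is bounded in $L^2$, the expectations defining $b_N$ converge uniformly in $z$.

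The projection $\Pi$ can be dropped, since $\mathsf a$ is invariant under shifts along $\mathbf 1$ and takes values in $\mathbf 1^\perp$. Lemma 7 now gives $\limsup b_N\le\sqrt2\,m^{3/4}/\sqrt{1-v}$.

Finally, for $s=\lfloor vN\rfloor$ we have $\mu\to u$ in probability. Step 2 supplies an integrable majorant, so the reverse Fatou lemma gives
$$
\limsup_N\frac1N\sum_{s<N}\mathbb E\,b_N(s,n)\le\int_0^1\frac{\sqrt2\,m^{3/4}}{\sqrt{1-v}}\,dv=2\sqrt2\,m^{3/4}.
$$
Since $2\sqrt2<3$, the claim follows from (6). ∎

Lemma 8 applies to any forecaster in each epoch $k$. Indeed, (4) has the required form with $\lambda=P_k^{\rm clock}/r$. The other vectors $\theta_j$, the earlier epochs, the event $\{\tau\ge k\}$ and the forecaster's random seed are jointly independent of epoch $k$ and $g_k$. Thus
$$
\mathbb E[\text{forecaster's reward in the gadget}]\le3Mm^{1/4}\sqrt N.\tag{7}
$$
Because abstention is allowed, (7) remains true if the sequence is cut off at a fixed round. It also remains true if the gadget is preceded by independent labels.

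*Proof of Theorem 2(a).* Fix $\eta\in(0,1)$ and set
$$
J=\Big\lfloor\frac{K-1}{m+M}\Big\rfloor,\qquad N=\Big\lfloor\frac{(1-\eta)T}{J\,\mathbb E\tau}\Big\rfloor .
$$
Both tend to infinity. Play $J$ independent gadgets in succession on disjoint sets of labels. The agent chooses one action per gadget, and each label's reward depends only on the action for its own gadget. Unused labels have reward zero. The resulting loss lies in $\mathcal L$, and (4) holds in each gadget.

Cut the sequence at round $T$, or pad it to length $T$ with an unused label. Before this adjustment, its length has mean $(1+r)JN\,\mathbb E\tau\le(1-\eta/2)T$ and variance $O(JN^2)=O(T^2/J)$. So the event $\mathrm{Cut}$ that cutting is needed has probability $o(1)$.

The comparator's reward is always nonnegative because $\mathcal A=-\mathcal A$. Outside $\mathrm{Cut}$, the bound (5) holds in every gadget. Moreover, $\mathbb E[|B_\tau|\mathbf 1_{\rm Cut}]\le\sqrt{M\Pr(\mathrm{Cut})}=o(1)$. Combining these facts with (7), the average regret is at least
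$$
J\sqrt{mN}\,\big(\mathbb E|B_\tau|-3Mm^{-1/4}-o(1)\big).
$$
Consequently,
$$
\liminf\frac{\mathcal V_T(\mathcal L)}{\sqrt{KT}}\ge\sqrt{\frac{(1-\eta)m}{m+M}}\cdot\frac{\mathbb E|B_\tau|-3Mm^{-1/4}}{\sqrt{\mathbb E\tau}} .
$$
Let $m\to\infty$ and $\eta\to0$. Then optimize over $\tau$ using Lemma 10 in Appendix C. ∎

*Proof of Theorem 3(b).* By Lemma 10, choose $\tau$ with $\mathbb E|B_\tau|>c\,\mathbb E\sqrt\tau$. Use one gadget, with $m$ the largest even integer at most $K-M$. Its length $T^*$ is at least $N$, and $\mathbb E\sqrt{T^*}\le\sqrt{(1+r)N}\;\mathbb E\sqrt\tau$ by Jensen's inequality given $\tau$.

Suppose the worst-case regret were at most $c\sqrt{KT}$ for all large $T$. Apply this at time $T^*$ to each realization of the gadget, average, and let $N\to\infty$. By (5) and (7),
$$
\mathbb E|B_\tau|-3Mm^{-1/4}\le c\sqrt{K/m}\;\mathbb E\sqrt\tau .
$$
This is false for all sufficiently large $K$. ∎

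The remaining lower bounds are proved in Appendices A and B.

## 6 Discussion and future work

**Remaining constants.** Our constants for bounded losses are sharp as $K$ grows, and we do not determine them for each fixed $K$. For smooth losses, the leading constant is exact when $\beta\le2$, and asymptotically exact when $\beta\to\infty$ with $K\ge\sqrt\beta$. In other regimes we determine only the order. Theorem 2(a) also relies on the loss being hidden, so a forecaster who knows the loss might achieve a smaller constant.

**The horizon-free trade-off.** Theorem 3(c) shows that robustness to all bounded losses has a strictly positive cost under squared loss when $T$ is unknown. The exact trade-off between the two leading constants remains open.

## References

- J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.* 43, 1976.
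- R. Degenne, W. M. Koolen, and P. Ménard. Non-asymptotic pure exploration by solving games. arXiv:1906.10431, 2019.
- P. Dewasurendra. Dirichlet Follow-the-Leader closes the gap in simultaneous multiclass U-calibration. arXiv:2608.06656, 2026.
- R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026a.
- R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026b.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
- J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* III, 1957.
- N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994, 2020.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71, 2005.
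- R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: forecasting for an unknown agent. arXiv:2307.00168, 2023.
- H. Luo, S. Senapati, and V. Sharan. Optimal multiclass U-calibration error and beyond. arXiv:2405.19374, 2024.

## Appendix A. Lower bounds for smooth losses

These bounds hold even if the forecaster knows the loss. We use the van Trees inequality (Gill and Levit, 1995). It states that in a smooth one-parameter model with Fisher information at most $I$ per observation, any estimator from $t$ i.i.d. observations has Bayes mean squared error at least $1/(tI+I_0)$. Here $I_0$ is the Fisher information of a smooth prior density that vanishes at the endpoints of its support.

**Lemma 9.** *Let $u$ be uniform on $k$ labels. Let $v_1,\dots,v_d$ be orthonormal vectors supported on these labels and orthogonal to $\mathbf 1$. Put $p_\theta=u+\sum_j\theta_jv_j$. Suppose that on $[-r,r]^d$ we have $p_\theta\ge(1-\delta)u$ and $\theta\mapsto-L(p_\theta)$ is $\lambda$-strongly convex. Then every forecaster has worst-case regret at least*
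$$
\frac{(1-\delta)\lambda d}{2k}\log\Big(1+\frac{kr^2T}{\pi^2}\Big).
$$

*Proof.* Draw the $\theta_j$ independently with density $r^{-1}\cos^2(\pi\theta_j/(2r))$, for which $I_0=\pi^2/r^2$. Draw the labels i.i.d. from $p_\theta$, and let $\hat\theta_t$ be the posterior mean after $t$ labels.

The forecaster's expected loss in round $t+1$ is at least $\mathbb EL(p_{\hat\theta_t})$. The comparator's expected total loss is at most $T\,\mathbb EL(p_\theta)$. By strong convexity, the average regret is at least $\frac\lambda2\sum_{t=0}^{T-1}\mathbb E\|\theta-\hat\theta_t\|^2$.

The Fisher information for $\theta_j$ is $\sum_iv_{j,i}^2/p_{\theta,i}\le k/(1-\delta)$. Apply van Trees conditionally on the other coordinates, and bound the sum over $t$ below by an integral. ∎

Recall that a smooth convex function $F$ defines a proper loss $\ell_F(p,i)=-F(p)-\langle\nabla F(p),e_i-p\rangle$, with $L=-F$ on the simplex.

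*Proof of Theorem 2(c).* The classes $\mathcal S_\beta$ increase with $\beta$, and the claimed bound is always $O(\sqrt{KT})$. So we may assume $s=\sqrt\beta\le\sqrt{KT}$. Put $J=\min\{\lfloor K/2\rfloor,\lfloor s\rfloor\}$ and $x_j=s(p_{2j-1}-p_{2j})$, and take
$$
F(p)=\frac1s\sum_{j\le J}\Big(\sqrt{1+x_j^2}-1\Big),\qquad
\ell_F(p,i)=-\partial_iF(p)+\frac1s\sum_{j\le J}\Big(1-\frac1{\sqrt{1+x_j^2}}\Big).
$$
We have $|\partial_iF|\le1$ and $\sum_j|x_j|\le s$, so $|\ell_F|\le2$. The Hessian of $\ell_F(\cdot,i)$ is block diagonal with norm at most $Cs^2$. Hence $\ell_F/C\in\mathcal S_\beta$.

Apply Lemma 9 with $k=2J$, $d=J$, $v_j=(e_{2j-1}-e_{2j})/\sqrt2$, $r=1/(4s)$, $\delta=1/2$ and $\lambda=s/C$. The regret is at least $C^{-1}s\log(1+JT/s^2)$. Finally,
$$
JT/s^2\ge\tfrac13\min\{KT/s^2,\ T/s\}\ge\tfrac13\sqrt{KT}/s.\qquad\blacksquare
$$

*Proof of Theorem 2(b).* For $\beta\le2$, the loss $\frac\beta2\|p-e_i\|^2-1$ lies in $\mathcal S_\beta$. Apply Lemma 9 with $k=K$, $d=K-1$ and $\lambda=\beta$. Let $T\to\infty$ and then $r,\delta\to0$.

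For large $\beta$, we build a loss that nearly attains the slope $2\sqrt\beta$ from Lemma 5.

**Step 1: a profile.** Let $\psi_0$ equal $0$ on $(-\infty,0]$, $2z-z^2/2$ on $[0,2]$, and $2$ on $[2,\infty)$. For small $\eta>0$ and a standard logistic variable $Y$, put $\psi(z)=\mathbb E\psi_0(z+\eta+\eta^2Y)$. This function is smooth, its derivative decays exponentially, and
$$
0<\psi<2,\qquad0<\psi'\le2,\qquad\psi''\ge-1,\qquad|\psi''|\le\eta^{-2}\psi' .
$$
Let $\varphi(z)=\int_0^z\psi$, with convex conjugate $\varphi^*\ge0$. As $\eta\to0$,
$$
\psi(0)\to0,\quad\psi'(0)\to2,\quad\varphi^*(0)=\int_{-\infty}^0\psi\to0,\quad\varphi^*(2)=\int_0^\infty(2-\psi)\to\tfrac43 .
$$

**Step 2: the loss.** Let $k=\lfloor\sqrt\beta\rfloor\le K$ and $x_i=kp_i-1$ for $i\le k$. Define
$$
F(p)=\frac1k\min_{b\in\mathbb R}\Big\{\sum_{i\le k}\varphi(x_i-b)+k\psi(0)b+\frac{\sqrt k}2b^2\Big\}.
$$
This is convex, being a partial minimum of a jointly convex function. At the minimizer $b$, put $z_i=x_i-b$ and $w_i=\psi(z_i)$, with $w_i=0$ for $i>k$. The first-order condition is
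$$
\bar w:=\frac1k\sum_iw_i=\psi(0)+\frac b{\sqrt k}.\tag{8}
$$
Since $\partial_iF=w_i$, substitution gives
$$
\ell_F(p,i)=-w_i+R,\qquad R=\bar w+\frac1k\sum_{j\le k}\varphi^*(w_j)+\frac{b^2}{2\sqrt k}.
$$

**Step 3: range.** As $x_i\ge-1$, equation (8) forces $b\ge-1$. If $b>0$, at most $2k/b$ indices have $x_i\ge b/2$. Then $\psi(0)\le\bar w\le\psi(-b/2)+4/b$. So $b=O_\eta(1)$ on the whole simplex.

Convexity gives $\varphi^*(w)\le\varphi^*(0)+w\varphi^*(2)/2$ on $[0,2]$. Thus $R\ge0$, and $\sup_pR\to0$ as $k\to\infty$ and then $\eta\to0$. The loss $1+\ell_F$ takes values in $[-1,1+\sup_pR]$.

**Step 4: smoothness.** Let dots denote derivatives in $x$ along a unit vector $v$, and put $A=\sqrt k+\sum_j\psi'(z_j)$. Differentiating (8) gives
$$
A\dot b=\sum_j\psi'(z_j)v_j,\qquad A\ddot b=\sum_j\psi''(z_j)(v_j-\dot b)^2 .
$$
Hence $\dot b^2\le2/A$ and $|\ddot b|\le8\eta^{-2}/A$, where $A\ge\sqrt k$. For $i\le k$ it follows that
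$$
\ddot w_i=\psi''(z_i)(v_i-\dot b)^2-\psi'(z_i)\ddot b\ge-1-O_\eta(k^{-1/4}).
$$
The function $z\mapsto\varphi^*(\psi(z))$ has derivative $z\psi'(z)$, so its first two derivatives are bounded. This gives $\ddot R=O_\eta(k^{-1/2})$. Therefore $\nabla_p^2\ell_F(p,i)\preceq(1+O_\eta(k^{-1/4}))\beta I$. Dividing $1+\ell_F$ by a factor that tends to one places it in $\mathcal S_\beta$.

**Step 5: curvature.** At the uniform distribution on the first $k$ labels, $x=0$ and $b=0$. For directions supported on these labels and orthogonal to $\mathbf 1$, we have $\dot b=0$. On this subspace the Hessian of $F$ is therefore $k\psi'(0)I$.

Apply Lemma 9 with $d=k-1$, letting $T\to\infty$ and then $r,\delta\to0$. Before rescaling, the coefficient of $\log T$ is at least $(k-1)\psi'(0)/2$. Letting $\beta\to\infty$ and then $\eta\to0$ proves the claim. ∎

## Appendix B. The cost of an unknown horizon (Proof of Theorem 3(c))

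Suppose the worst-case regret on $\mathcal L$ is at most $A\sqrt T$ for all $T$. Below, $c_1,c_2,\eta>0$ depend only on $A$ and $K$, and $\mathrm{sign}(0)=1$.

**Step 1: the forecasts must stray from the empirical mean.** Fix $p$ with $p_1\in[\frac1{2K},\frac34]$ and draw labels i.i.d. from $p$. Put
$$
\xi_t=\mathbf 1\{y_t=1\}-p_1,\quad Y_t=\sum_{s\le t}\xi_s,\quad a_t=\mathbb E[\mathrm{sign}(P_{t,1}-p_1)\mid y_1,\dots,y_{t-1}],\quad b_t=\mathrm{sign}(Y_{t-1}).
$$
The loss $\ell(p',y)=-\mathrm{sign}(p'_1-p_1)(\mathbf 1\{y=1\}-p_1)$ lies in $\mathcal L$. Its regret is $|Y_T|-\sum_ta_t\xi_t$. Hence $\sum_ta_t\xi_t\ge-A\sqrt T$ on every sequence.

By the martingale central limit theorem, $T^{-1/2}\sum_tb_t\xi_t\Rightarrow N(0,p_1(1-p_1))$. So $\sum_t(a_t-b_t)\xi_t\ge\sqrt T$ with probability at least $c_1-o(1)$. Taking second moments gives
$$
(c_1-o(1))T\le\frac14\sum_{t\le T}\mathbb E(a_t-b_t)^2\le\sum_{t\le T}\Pr\big[\mathrm{sign}(P_{t,1}-p_1)\ne b_t\big].
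$$

When the signs differ and $t\ge2$, we have $\|P_t-\bar p_{t-1}\|\ge|Y_{t-1}|/(t-1)$. Choose $\eta$ so that $\limsup_t\Pr[|Y_{t-1}|\le\eta\sqrt t]\le c_1/2$ throughout the range of $p_1$. With $c_2=c_1\eta^2/2$,
$$
\sum_{t=2}^Tt\,\mathbb E\|P_t-\bar p_{t-1}\|^2\ge(c_2-o(1))T .
$$
The same forecaster is used for every $T$, so summation by parts gives
$$
\sum_{t=2}^T\mathbb E\|P_t-\bar p_{t-1}\|^2\ge(c_2-o(1))\log T.\tag{9}
$$

**Step 2: straying is costly.** Now draw $p\sim\mathrm{Dir}(\alpha\mathbf 1/K)$. Take $\alpha$ large enough that $p_1$ lies in the range above with probability at least $1/2$. The posterior mean $\hat p_t$ before round $t$ is within $O(\alpha/t)$ of $\bar p_{t-1}$. By (9) and Fatou's lemma,
$$
\sum_{t\le T}\mathbb E\|P_t-\hat p_t\|^2\ge(c_2/4-o(1))\log T .
$$
The Dirichlet moment formulas give $\mathbb E\|p-\hat p_t\|^2=\frac{\alpha q_K}{(\alpha+1)(\alpha+t-1)}$. Comparing with the constant forecast $p$, the average squared-loss regret is at least
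$$
\frac12\sum_{t\le T}\Big(\mathbb E\|p-\hat p_t\|^2+\mathbb E\|P_t-\hat p_t\|^2\Big)\ge\frac12\Big(\frac{\alpha q_K}{\alpha+1}+\frac{c_2}4-o(1)\Big)\log T .
$$
Since $c_2$ does not depend on $\alpha$, a sufficiently large $\alpha$ makes the coefficient exceed $q_K/2$. ∎

## Appendix C. A technical lemma

The second inequality below is due to Davis (1976). We include a proof in the form we need.

**Lemma 10.** *Over bounded, positive, integer-valued stopping times $\tau$ of a standard Brownian motion,*
$$
\sup_\tau\frac{\mathbb E|B_\tau|}{\sqrt{\mathbb E\tau}}\ge1,\qquad\sup_\tau\frac{\mathbb E|B_\tau|}{\mathbb E\sqrt\tau}\ge\gamma .
$$

*Proof.* If $\tau_0>0$ is any bounded stopping time, then $\lfloor n\tau_0\rfloor+1$ is a stopping time of the Brownian motion $t\mapsto\sqrt nB_{t/n}$. Its two ratios converge to those of $\tau_0$ as $n\to\infty$. So we may drop the integrality requirement.

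For the first claim, truncate the exit time of $(-1,1)$, whose mean is one.

For the second, let $h(x)=e^{x^2/2}-x\int_0^xe^{v^2/2}dv$. This function is even and concave, with $h(0)=1$ and $h(\gamma)=0$. Thus $1-|x|/\gamma\le h(x)\le1$ on $[-\gamma,\gamma]$. It also satisfies $h''-xh'+h=0$, so $H_t=\sqrt{1+t}\,h(B_t/\sqrt{1+t})$ is a local martingale.

Let $\tau_*$ be the first time that $|B_t|=\gamma\sqrt{1+t}$. It is finite almost surely by the law of the iterated logarithm. Optional stopping at $\tau_n=\min\{\tau_*,n\}$ gives
$$
1=\mathbb EH_{\tau_n}\ge\mathbb E\sqrt{1+\tau_n}-\mathbb E|B_{\tau_n}|/\gamma .
$$
If $\mathbb E\sqrt{1+\tau_*}$ were finite, dominated convergence would give $1=\mathbb EH_{\tau_*}=0$. Hence $\mathbb E\sqrt{\tau_n}\to\infty$, and $\liminf_n\mathbb E|B_{\tau_n}|/\mathbb E\sqrt{\tau_n}\ge\gamma$. ∎
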